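# Short Proofs of the Exit Distance Bounds under $h^+$ in Planning Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many planners estimate goal distance by ignoring delete lists. Hoffmann (2005) explained much of their success by analyzing the ideal estimate $h^+$, the length of an optimal relaxed plan. His central result is that, in 17 benchmark domains, local minima are absent or can be left in a constant number of steps, and that in 12 of these domains benches can also be left in a constant number of steps.

We give a short, self-contained proof of all these bounds. It uses no optimal real plans, no prior analysis of dead ends, and no causal graphs. Its main tool is a counting lemma: $h^+$ never exceeds its starting value on a path made of invertible actions of an optimal relaxed plan and their inverses, whatever their order and however often they are repeated.

We work from the published domain descriptions and state our conventions where these are silent. For Dining-Philosophers we assume, in line with Hoffmann's dead end analysis, that a pending queue command must be completed before anything else happens. We then obtain the bound 30 in place of 31. We also show that one natural weakening of this assumption destroys every constant bound.

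## 1. Introduction

The delete relaxation is the basis of a long line of heuristic planners, among them FF (Hoffmann & Nebel, 2001). These planners approximate the optimal relaxed plan length $h^+$, which is **NP**-hard to compute (Bylander, 1994). Hoffmann (2005) studied the surface that $h^+$ defines over the state spaces of 30 benchmark domains. His Theorems 2 and 3 together say the following.

1. In 13 domains there are no local minima.
2. In 4 further domains, the exit distance from local minima has a constant bound.
3. In 12 of these 17 domains, the exit distance from benches has a constant bound too.

Consequently FF's search algorithm, given $h^+$, is polynomial in those 12 domains. We reprove both theorems. We do not revisit the finer classification of dead ends in that article, or its results on the other 13 domains.

The original method compares two optimization problems. Its main lemma needs the first action of an optimal *real* plan to occur in some optimal *relaxed* plan, and it needs a separate theorem on dead ends. The lemma applies directly to seven domains, and the others are handled by adaptations or individual arguments. The article gives sketches, and leaves the details for all but the newest domains to a long technical report.

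The closest later work is by Hoffmann (2011), who avoids optimal real plans. He moves finite-domain variables along the transitions of a relaxed plan, and replaces the executed transitions by their inverses. The argument is organized by acyclic dependency graphs with conditions on side effects, because its purpose is automatic analysis. It yields guarantees for six of the 17 domains: Ferry, Gripper, Logistics, Miconic-STRIPS, Movie, and Simple-Tsp.

Our Lemma 2 shows that the replacement argument needs none of this structure. A relaxed plan pays only once for an action and its inverse, and that fact alone controls $h^+$ along arbitrary back-and-forth paths. The redundancy of inverse actions was also used by Imai and Fukunaga (2015), as a constraint for computing $h^+$. In several domains we simply write $h^+$ down, in the spirit of Helmert and Mattmüller (2008) and Betz and Helmert (2009). The formula for Hanoi is Hoffmann's (2005), as are, in essence, the escape routes in the domains other than Dining-Philosophers. What we simplify is the proof that the routes work.

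Section 2 fixes the definitions, and Section 3 proves three lemmas. Section 4 states the theorem and its consequence for search, and Section 5 concludes. Appendix A gives the complete proofs for the individual domains, which are defined in Appendix B.

## 2. Background

### 2.1 Planning Framework

A *state* is a set of facts. An action has a precondition, add effects, and delete effects, and effects may be conditional. All conditions are free of negation, a negated fact being represented by a fact of its own. We consider solvable tasks and reachable states only. Degenerate actions, such as a move from a place to itself, are omitted. Thus the add effects of an unconditional action hold after its execution.

A *relaxed plan* for $s$ is an action sequence that achieves the goal from $s$ when delete effects are ignored. The least length of such a sequence is $h^+(s)$, which is $\infty$ if there is none. Additional true facts never invalidate a relaxed plan, and an action that adds nothing new can be dropped from it. The *first achiever* of a fact that is false in $s$ is the earliest action of the plan that adds it.

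### 2.2 Domains Overview

Appendix B follows the domain descriptions of Hoffmann (2005, Appendix B). For Fridge, Tireworld, and Dining-Philosophers, those descriptions leave details open, and we state how we fill them in.

One such detail needs attention. In Dining-Philosophers, a queue command is first initiated and then carried out by an update. Hoffmann (2005, Appendix A.1) argues that no action is applicable once an impossible command has been initiated. Accordingly we take commands to be *serial*: while one is pending, only its update may be executed. Proposition 1 in Appendix A.5 examines an alternative.

### 2.3 Local Search Topology

Let $0<h^+(s)<\infty$. An *exit* for $s$ is a state reachable from $s$ that has value $h^+(s)$ and a successor of smaller value. The *exit distance* $ed(s)$ is the distance from $s$ to the nearest exit.

A *plateau* is a maximal strongly connected set of states of equal value. A plateau of positive finite value is a *local minimum* if no path of constant value leads from it to an exit. If there is such a path, but not all of its states are exits, it is a *bench*. We write $mlmed$ and $mbed$ for the largest exit distance of a state on a local minimum and on a bench, respectively. Each is 0 if there is no such state.

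## 3. Three Core Lemmas

### 3.1 Descents

A *descent* from $s$ is a path to a state of smaller $h^+$ value. It is *level* if no state on it has a value above $h^+(s)$.

**Lemma 1** *Let $0<h^+(s)<\infty$. If $s$ has a descent of length $d$, then $ed(s)\le d-1$. If $s$ has a level descent, then $s$ is not on a local minimum.*

**Proof:** An action followed by a relaxed plan for the resulting state is a relaxed plan. So $h^+$ falls by at most 1 per step. On the descent, the predecessor of the first state with value below $h^+(s)$ is therefore an exit. If the descent is level, the value is constant up to that exit. □

### 3.2 Walks

Two unconditional actions form an *inverse pair* if each undoes the other: whenever one leads from a state $u$ to a state $v$, the other leads from $v$ to $u$. In our domains these pairs are the obvious ones, and they are disjoint. Given a relaxed plan $P$ for $s$, a *$P$-walk* is a path from $s$ that uses only actions from pairs with a member in $P$.

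**Lemma 2** *If a $P$-walk ends in $t$, then $t$ has a relaxed plan $P_t$ with $|P_t|\le |P|$. It consists of one member of each pair used in the walk, followed by the actions of $P$ outside these pairs. In particular, if $P$ is optimal, then $h^+$ never exceeds $h^+(s)$ on a $P$-walk.*

**Proof:** Retrace the walk from $t$ to $s$, and then execute $P$. This is a relaxed plan for $t$. Take a pair used in the walk, and suppose that its first occurrence in the retracing leads from $u$ to $v$. One member of the pair leads into $v$ and the other into $u$, so $u\cup v$ contains the add effects of both. The relaxed execution has by now collected $u\cup v$, so all later occurrences of the pair can be dropped. Each pair used is left with one occurrence, and it had at least one in $P$. For the last claim, apply this to every prefix of the walk. □

For example, suppose a robot must fetch a key on its left to open a lock on its right. The relaxed plan spreads out in both directions, while the real robot must go left and come back. The whole trip is a $P$-walk, so we need not inspect any of its states.

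### 3.3 Final Actions

An unconditional action in a relaxed plan is *final* if no fact that it deletes is a goal or is required by another action of the plan. This is the plan-specific form of Hoffmann's (2005) notion of having no relaxed-plan relevant delete effects.

**Lemma 3** *Let $a$ be final in a relaxed plan $P$ for $s$. If $a$ leads from $s$ to $t$, then $h^+(t)<|P|$.*

**Proof:** Move $a$ to the front of $P$. The rest of $P$ is a relaxed plan for $t$, since it uses none of the deleted facts. □

So, for optimal $P$, a $P$-walk to $t$ followed by a final action is a level descent. The action may be final in $P_t$ or in any optimal relaxed plan for $t$.

## 4. The Exit Distance Bounds

**Theorem 1** *Consider a solvable instance of one of the following domains, as defined in Appendix B. Every reachable state $s$ with $0<h^+(s)<\infty$ has a descent of the stated kind. Hence the stated upper bounds hold, and the domains with level descents have no local minima.*

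| Domains | Descent | $mlmed$ | $mbed$ |
|---|---|---|---|
| Simple-Tsp | level, length 1 | 0 | 0 |
| Ferry, Gripper, Logistics, Miconic-SIMPLE, Miconic-STRIPS, Movie | level, length $\le 2$ | 0 | 1 |
| Tireworld | level, length $\le 7$ | 0 | 6 |
| Blocksworld-no-arm, Briefcaseworld, Fridge, Grid, Hanoi | level | 0 | no claim |
| Zenotravel | length $\le 3$ | 2 | 2 |
| Satellite | length $\le 5$ | 4 | 4 |
| Schedule | length $\le 6$ | 5 | 5 |
| Dining-Philosophers (serial commands) | length $\le 31$ | 30 | 30 |

The bounds follow from the descents by Lemma 1. They are those of Hoffmann's Theorems 2 and 3, except that 30 replaces 31.

The descents are constructed in Appendix A. In six domains, we walk until a useful action can be executed without harm (A.1). In seven, we count the actions that a relaxed plan needs (A.2). In three, we execute a useful action and spend a few steps repairing side effects (A.3). In Dining-Philosophers, we compute $h^+$ and advance at most three adjacent philosophers to their deadlock positions (A.4).

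The absence of unrecognized dead ends, a prerequisite of the original proof, now comes out as a consequence. Recall that *enforced hill-climbing* repeatedly runs a breadth-first search for a state of smaller heuristic value.

**Corollary 1** *In the instances of Theorem 1, the goal is reachable from every state with finite $h^+$. In the 12 domains with bounded descents, enforced hill-climbing with an oracle for $h^+$ finds a plan in polynomial time.*

**Proof:** Repeated descents reach the value 0, which in these domains occurs only in goal states. Each action of an optimal relaxed plan adds a new fact, so the number of breadth-first searches is at most the number of facts. Each search has constant depth and polynomial branching. □

## 5. Discussion

The exit distance bounds do not require knowing how to solve the benchmarks optimally. It is enough to get rid of one action of a relaxed plan, and Lemma 2 allows us to move freely while preparing for that step. What remains specific to each domain is the choice of the action and a check of its delete effects.

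Dining-Philosophers is more delicate, because its bound depends on how the encoding synchronizes the queues. We have not checked the competition's PDDL file. To our recollection it has the weaker synchronization of Proposition 1. If so, no constant bound holds for that file, and the published bound needs a restriction such as the one made here.

## Appendix A. Proofs

Throughout, $s$ is reachable, $0<h^+(s)<\infty$, and $P$ is an optimal relaxed plan for $s$. An instruction to move somewhere is void if one is already there.

### A.1 Walking to a Useful Action

**Proof:** [Theorem 1, Logistics, Miconic-SIMPLE, Miconic-STRIPS]

A vehicle can move directly between any two of its places. So we may assume that $P$ is in *star form*, meaning that every move starts at the vehicle's position in $s$. Let $a$ be the first action of $P$ that is not a move. At most one move of $P$ makes $a$ applicable. This is a $P$-walk, ending in a state $t$.

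In Logistics, the loads and unloads of an object in $P$ form a simple path from its position to its goal: trace first achievers back from the goal, and all others are superfluous. The action $a$ deletes only the start of such a path, so it is final in $P_t$. In Miconic-STRIPS, $a$ deletes at most a boarding fact that no other action uses.

In Miconic-SIMPLE, only moves precede the stop $a$ in $P_t$, so it has the same add effects there as in $t$. It deletes only facts about passengers whom it serves. Thus $P_t$ without $a$ is again a relaxed plan for the successor. □

**Proof:** [Theorem 1, Fridge]

Take a fridge with a missing goal. We may assume that relaxed plans do all fastening with the new compressor, which must be attached anyway. An optimal one then treats this fridge by a subsequence of: stop, unfasten screws, remove the old compressor, attach the new one, fasten screws, start.

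If the old compressor is attached, then $P$ must remove it. So stopping the fridge and unfastening all screws is a $P$-walk, after which the removal is final. Otherwise, take the first outstanding action among attaching, fastening, and starting. If it lacks a precondition, then stopping the fridge is a $P$-walk that supplies it. The action is then final. □

**Proof:** [Theorem 1, Grid]

Let $Q$ be the longest prefix of $P$ without an unlock action. We claim that, if the relaxed execution of $Q$ reaches cell $p$ and holds key $k$, then some $P$-walk ends with the robot at $p$ holding $k$.

The cells reached by $Q$ are open and connected by its moves, so a $P$-walk can travel freely among them. Regard the hand as having a value, either a key or *empty*. Tracing first achievers back from the value $k$ gives a chain of actions of $Q$ that changes the hand from its value in $s$ to $k$ without repeating a value. Each key taken in the chain is taken for the first time, and hence from its position in $s$. So the chain can really be executed, with travel in between. This proves the claim.

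If $P$ contains an unlock action, the claim makes the first one applicable, and it is final.

Otherwise $Q=P$. Choose a key $k$ that is not at its goal $p$, and walk to a state $t$ with the robot at $p$ holding $k$. Each key whose goal is missing in $t$ gives $P_t$ two *jobs*: its first taking (unless it is $k$) and its first delivery to the goal. Let $a$ be the action with the job of delivering $k$. If $a$ also has a taking job, then it is an exchange applicable in $t$, and we execute it. If not, we put $k$ down. Either way the jobs of $a$ are done, and no goal is destroyed.

We obtain a relaxed plan for the new state from $P_t$ as follows. Drop $a$ and all key actions without a job. Keep the moves and the actions with two jobs. Do a single delivery job by a putdown, and a single taking job by a pickup or an exchange, according to what the hand now holds. All keys still to be taken lie where they did, and each key is held before it is delivered. So this plan is valid, and it is shorter than $P$. □

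**Proof:** [Theorem 1, Tireworld]

An object must first be taken from where it is in $s$. A hub must first be freed, or unfastened, by taking off what it carries in $s$. Nuts first become loose on a hub by loosening if they are tight on it in $s$, and otherwise by doing them up. So backchaining from the missing goals never meets a choice of first achiever, and $P$ consists exactly of the actions it finds. In particular, $P$ puts objects on hubs or into the boot, and tightens nuts, only where the goal wants them.

Use the first row of the following table whose condition holds.

| | Condition | Action | Preparation |
|---|---|---|---|
| 1 | a spare is not inflated | inflate | open, fetch pump |
| 2 | a spare or nuts are in the boot | fetch | open |
| 3 | a hub carries a wheel other than its spare | remove | open, fetch wrench, get jack, loosen, jack up, undo |
| 4 | a hub carries no wheel | put on its spare | as in row 3 |
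| 5 | a hub carries another hub's nuts | undo | as in row 3, without undo |
| 6 | a hub carries no nuts | do up its nuts | open, fetch wrench, get jack, jack up |
| 7 | some nuts are loose | tighten | open, fetch wrench, jack down |
| 8 | a tool or flat wheel is outside the boot | put away | open, jack down |
| 9 | the boot is open | close | none |

To get the jack means to fetch it or to jack down the hub it supports. A preparatory step is performed only if it supplies a missing precondition of a later step or of the action. In rows 4 and 6 the required object is in hand, since the earlier rows fail.

Backchaining finds the row's action and each preparatory step performed, with one exception. A hub that had to be lowered for loosening is raised again, which inverts an action of $P$. So the preparation is a $P$-walk of at most six steps. After it, the same row is still the first that applies.

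The row's action is now final in the optimal relaxed plan. In rows 1 to 5, any other consumer of a deleted fact would put or tighten an object where the goal does not want it, or take an object from where it is not. In row 6 the only further consumers are wheel actions, and in row 7 undo actions, and none of these remain in the plan. In row 8 the plan only jacks down, puts away, and closes. In row 9 it only closes. □

### A.2 Counting Relaxed Actions

**Proof:** [Theorem 1, Movie, Simple-Tsp]

In both domains $h^+$ is the number of missing goals. In Simple-Tsp, a move to an unvisited location lowers it. In Movie, achieving a missing goal lowers it, unless rewinding destroys the counter goal. In that case the value is unchanged, and resetting the counter lowers it. □

**Proof:** [Theorem 1, Ferry, Gripper]

Call an object *misplaced* if it has a goal that is false. Let $w$ misplaced objects be on the ground and $c$ be carried. Let $r$ count the places, other than the current one, where a misplaced object lies or has its goal. Let $e=1$ if $w>0$ and all hands hold objects without goals, and $e=0$ otherwise. Then
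$$h^+=r+c+e+2w.$$
Indeed, the terms count distinct necessary actions. These suffice when done in this order: the moves, the $c+e$ unloads, and a load and unload for each of the $w$ objects.

A move to a place counted by $r$ does not increase the sum. If $c>0$, move to the goal of a carried object and unload it. If $e=1$, unload anything. Otherwise a hand is free, so move to a misplaced object and load it. In each case the last action lowers the sum. □

**Proof:** [Theorem 1, Briefcaseworld]

Let $w$ count the misplaced objects outside the briefcase. Let $l_0,\dots,l_m$ be a shortest sequence of places that starts at the briefcase, includes its goal, and lists the position of each misplaced object before that object's goal. Then $h^+=w+m$. Any relaxed plan needs $w$ put-ins, and the destinations of its moves give such a sequence. Conversely, following the sequence and putting objects in is a relaxed plan.

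Take out all objects that are not misplaced, which leaves $w+m$ unchanged. If a misplaced object lies outside at $l_0$, put it in, lowering $w$. Otherwise move to $l_1$. The sequence $l_1,\dots,l_m$ now suffices, unless $l_0$ is the goal of the briefcase. In that case appending $l_0$ shows that $h^+$ has not grown. We then repeat the procedure from $l_1$, where this exception cannot occur. □

**Proof:** [Theorem 1, Hanoi]

Let $d_k$ be the largest disc with a missing goal. We show that $h^+=k$. For $i<k$, either the goal of $d_i$ is missing or $d_i$ covers $d_{i+1}$. By downward induction, every relaxed plan moves each of $d_k,\dots,d_1$.

Conversely, move $d_1,\dots,d_k$ once each, in this order. At the turn of $d_i$, the top of each peg, disregarding smaller discs, is clear in the relaxation. So $d_i$ can move onto $d_{i+1}$ or, if it is already there, to another peg.

The puzzle can be completed by the usual recursion, moving only $d_1,\dots,d_k$. On that path $h^+\le k$. □

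**Proof:** [Theorem 1, Blocksworld-no-arm]

Suppose $P$ moves a block $b$ that in $s$ is clear and stands on a block $x$. Move $b$ to the table. In $P$, delete all moves of $b$, and append one move to its goal support if it has one. The only *clear* fact first achieved by a move of $b$ was that of $x$, which now holds. The goal support is either $x$ or a block onto which $P$ moved $b$, so it is clear in time. Thus $h^+$ has not grown.

Repeat this, each time with a new optimal plan. The number of blocks on the table increases, so eventually the plan moves no such block. It then achieves no new *clear* fact, since the first one would require such a move. Hence, for every missing goal $on(b,c)$, both blocks are clear and $b$ is on the table. The direct moves therefore form an optimal relaxed plan. Unless the goal has been reached, acyclicity gives a missing goal $on(b,c)$ where $c$ has no missing goal. That move is final. □

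### A.3 Repairing Side Effects

In Zenotravel and Satellite we again take $P$ in star form. If it consists of moves only, then each vehicle makes at most one move, and that move is final. We assume otherwise.

**Proof:** [Theorem 1, Zenotravel]

We may assume that each aircraft makes ordinary flights only, all at one fuel level. This is its level in $s$ or, if its tank is empty, the level after a single refuel in its current city. Such a refuel is applicable and final, so suppose $P$ has none.

Let $a$ be the first boarding or debarking action of $P$. If its aircraft is elsewhere, fly there and refuel. The only net change is the position of the aircraft. So replacing that flight by the return flight, placed first, turns $P$ into a relaxed plan for the new state. Now $a$ is applicable, and it is final as in Logistics. □

**Proof:** [Theorem 1, Satellite]

Calibrating an instrument and taking an image with it are its *uses*. Uses delete nothing. If $P$ uses an instrument that is on in $s$, then its first use is applicable after at most one turn of $P$, and Lemmas 2 and 3 apply.

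Otherwise the first action of $P$ that is not a turn is an applicable switch. If it switches an instrument off, it is final, since that instrument is unused.

If it switches $i$ on, then $P$ uses $i$, because merely switching $i$ off again would add nothing new. Switch $i$ on. If this destroys its calibration, turn to a target and recalibrate. Then turn to the direction of the first use of $i$. The net changes are that $i$ has taken the power and that the satellite may have turned. Replacing the corresponding actions of $P$ by switching off and turning back, placed first, gives a relaxed plan of the same length. The first use of $i$ is applicable and final. We have taken at most five steps in total. □

**Proof:** [Theorem 1, Schedule]

A time step in $P$ is applicable and final. Suppose $P$ has none. No other action supplies preconditions, so all actions of $P$ are applicable in $s$.

To *restore* an object, do a time step, give it its goal surface, do another time step, and immersion-paint it in its goal color. Skip whatever the goal does not request. This is possible, because an object that must be polished is cold whenever $h^+$ is finite. Only rolling destroys holes, and nothing destroys cylindrical shape. So restoring repairs all goals destroyed by a working step other than rolling.

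If $P$ contains such a step $a$, execute it, restore its object, and do a time step. Then $P$ without $a$ is a relaxed plan. Otherwise $P$ consists of rolls of distinct objects. Do a time step, lathe one of these objects, and restore it. The roller and the other objects are free, so the remaining rolls form a relaxed plan. Both paths have at most six steps. □

### A.4 Dining-Philosophers

**Proof:** [Theorem 1, Dining-Philosophers]

*The value of $h^+$.* Let $b(p)$ be 0, 1, or 2 according as philosopher $p$ is active, idle, or started. The *candidates* of $p$ are its current transition and, if $p$ is started, its next one. Call a set $F$ of forks a *cover* if every philosopher has a candidate whose command is impossible, or whose fork is unsettled or in $F$.

If a pending command is impossible, its philosopher can never finish, and $h^+=\infty$. Otherwise, with $u$ unsettled queues,
$$h^+=u+\sum_p b(p)+2\min\{|F| : F \text{ is a cover}\}. \tag{1}$$

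For the upper bound, take a minimum cover $F$ and a witnessing candidate for each philosopher. Do the $u$ updates, and make each chosen candidate active with $b(p)$ actions. By minimality, each fork in $F$ has a chosen candidate whose command is possible. Initiate that command and update the queue. Every updated queue is now both full and empty, so everyone is blocked.

For the lower bound, any relaxed plan contains the $u$ updates, and $b(p)$ finish or activate actions for each $p$. Put into $F$ every initially settled fork that the plan updates. Each costs an initiate and an update. A philosopher who is not yet covered must be blocked on a non-candidate. This costs a further finish and a further activate, which pay for putting the fork of one of its candidates into $F$. This proves (1).

*Choosing a segment.* Do the pending update, if there is one. By (1) this raises $h^+$ by at most 1, as its fork can be added to the cover. Let $\sigma(p)$ be the control state of $p$, or the next one if $p$ is started. The fork $f_p$ is held by $p$ when $\sigma(p)\in\{0,2,3\}$, is held by $p-1$ when $\sigma(p-1)\in\{3,4\}$, and is otherwise on the table. So around the ring a 3 or 4 is followed by a 1 or 4. Not all values are 4, since the last philosopher to get there would have left a fork on the table.

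If all values are 2, then the empty set is a cover. The update has then lowered (1), or, if there was none, one finish or activate does so. Otherwise choose a segment $X=(i,\dots,j)$ by its values, as follows.

- If a 4 occurs, take one that is not preceded by a 4. If it is preceded by a 3, use $(3,4)$. If not, start at this 4 and use $(4,4)$, or $(4,1,4)$, or, failing both, $(4,1)$.
- If no 4 occurs, use $(3,1)$ if there is a 3, and $(0)$ or $(1)$ otherwise.

If the pattern wraps around the ring, let $X$ be the whole ring. In every case:

(a) $\sigma(i-1)\notin\{3,4\}$.

(b) The command of $i$ in state $\sigma(i)$ is possible and concerns one of $f_i,\dots,f_j$.

(c) Unless $X$ is the whole ring, either $\sigma(j)=4$, or $\sigma(j)\in\{0,1\}$ and $\sigma(j+1)\ne4$.

*The descent.* Make $i-1,\dots,j+1$ active, using at most ten actions. This does not raise (1): an idle philosopher saves 1, and a started one saves 2, which pays for adding its new fork to the cover. Let $F$ now be a minimum cover. By (b), it contains one of $f_i,\dots,f_j$.

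Let the members of $X$ put down all their forks, and then take their right forks and become active in state 2. This is possible by (a). Inspection of the patterns shows that it takes at most five transitions, hence 20 actions. If $X$ is the whole ring, we have reached the goal.

Otherwise we claim that $F\setminus\{f_i,\dots,f_j\}$ is a cover of the new state. By (c), $f_{j+1}$ was either held by $j+1$, or was the fork of a possible command of $j$ or $j+1$ and so lies in $F$. This covers $j$. The other members of $X$ wait for held forks. The only outsider who can have a candidate on a removed fork is $i-1$. By (a), that candidate takes $f_i$, which is now impossible. All other forks are unchanged, except $f_{j+1}$ when $\sigma(j)=4$, and then it remains in the cover.

So $h^+$ falls by at least 2, after a rise of at most 1. The path has at most $1+10+20=31$ steps. □

### A.5 Concurrent Queue Commands

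**Proposition 1** *Change Dining-Philosophers so that initiating a command requires only its own queue to be settled, while activating and finishing still require all queues to be settled. Then $ed(s)\le30$ for every state with $0<h^+(s)<\infty$ and at most one pending command. However, with $2m$ philosophers, $mlmed\ge m$.*

**Proof:** Formula (1) and the path constructed above remain valid, which gives the first claim.

For the second, bring the odd philosophers to state 1 and the even ones to state 4. Activate everyone, and let each even philosopher initiate putting down its left fork. The resulting state $s$ has value $3m$ by (1). Only the $m$ updates are applicable, and each leads to value $3m+1$. So $s$ is on a local minimum.

No finish or activate can occur within the first $m$ steps from $s$. During these steps, each even philosopher $p$ contributes 2 to (1). In addition, either $f_{p+1}$ is unsettled, or $p+1$ is started, or $f_{p+1}$ is full and lies in every cover. Each of the $m$ pairs thus contributes at least 3, and $ed(s)\ge m$. □

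## Appendix B. Domain Descriptions

A move requires and deletes the old position, and adds the new one. Loading and unloading change an object's position in the same way, and require the vehicle to be present. Unless stated otherwise, any two places are connected.

**B.1 Blocksworld-no-arm.** A clear block can be moved from its support to the table or onto another clear block. The old support becomes clear, and a new supporting block ceases to be clear. The goal is a consistent, acyclic set of facts $on(b,c)$ about blocks.

**B.2 Briefcaseworld.** An object outside the briefcase and at its place can be put in, and an object inside can be taken out. Neither action changes the object's position. Moving the briefcase moves its contents by conditional effects. The goal gives places for the briefcase and for some objects.

**B.3 Dining-Philosophers.** There are $n\ge2$ philosophers, indexed modulo $n$. Philosopher $p$ has right fork $f_p$ and left fork $f_{p+1}$, and the following transitions.

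| $0\to1$ | $1\to2$ | $2\to3$ | $3\to4$ | $4\to1$ |
|---|---|---|---|---|
| put $f_p$ | take $f_p$ | take $f_{p+1}$ | put $f_p$ | put $f_{p+1}$ |

Each fork is a queue, *full* if the fork is on the table and *empty* otherwise. Taking from an empty queue and putting into a full one are *impossible* commands. A transition consists of four actions.

1. *Activate* turns an idle philosopher into one that is active on the transition out of its control state.
2. *Initiate* replaces this activation by the fact that the transition is started. It posts the command and unsettles the queue.
3. *Update* requires a posted command and the queue content that makes it possible. It switches the content, removes the command, and settles the queue.
4. *Finish* ends a started transition. It advances the control state and makes the philosopher idle.

Our serial convention is that all actions except updates require every queue to be settled. The derived fact that $p$ is *blocked* holds if $p$ is in some control state, is active on its transition, and the queue concerned is settled and has the content that makes the command impossible. Initially everyone is idle in state 0, and all queues are empty and settled. The goal is that everyone is blocked.

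**B.4 Ferry and Gripper.** A single vehicle has one hand (Ferry) or two (Gripper). Loading requires and occupies a free hand, and unloading frees it. The goal gives places for some objects.

**B.5 Fridge.** A fridge can be stopped and started, and all other actions on it require it to be off. A screw can be fastened or unfastened using an attached compressor. Removing a compressor requires all its screws to be unfastened, and makes compressor and fridge free. We take attaching to be the inverse action, and each fridge to have its own screws, old compressor, and new compressor. Initially the old compressor is attached. The goal is to have the new one attached, the screws fastened, and the fridge on.

**B.6 Grid.** A robot starts on an open cell and moves to adjacent open cells. At its cell it can pick up a key with an empty hand, put its key down, or exchange its key for one lying there. Holding a key of matching shape, it can unlock an adjacent cell. This adds *open* and deletes only *locked*. The goal gives cells for some keys.

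**B.7 Hanoi.** The discs are $d_1,\dots,d_n$ in increasing size, and $d_{n+1}$ denotes the goal peg among three pegs. A clear disc can be moved onto a clear larger disc or a clear peg, with effects as in B.1. Initially the discs form a tower on another peg. The goals are $on(d_i,d_{i+1})$ for $1\le i\le n$.

**B.8 Logistics.** Trucks move within their cities, and airplanes move between airports. Both load and unload objects without capacity limits. The goal gives places for some objects.

**B.9 Miconic-SIMPLE and Miconic-STRIPS.** A lift moves between floors, and all passengers must be served. In the STRIPS version, boarding a passenger at the origin adds *boarded*. Departing at the destination requires and deletes *boarded*, and adds *served*. In the SIMPLE version, a stop does both by conditional effects, for all unserved passengers concerned.

**B.10 Movie.** The goals are to have five kinds of snacks, the tape rewound, and the counter at zero. Each is achieved by an action without changing preconditions. The only delete effect is that rewinding destroys the counter goal.

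**B.11 Satellite.** Satellites turn between directions. Switching an instrument on consumes its satellite's power and deletes the instrument's calibration. Switching it off returns the power. Calibrating requires the instrument to be on and pointed at one of its targets. Taking an image in a supported mode requires it to be on, calibrated, and pointed in the image's direction. Initially power is available and no instrument is on or calibrated, so every calibrated instrument has a target. The goals are images and pointing directions.

**B.12 Schedule.** A working step requires its object and its machine to be free, and occupies both. A time step frees everything. Each kind of working step has its own machine.

| Step | Needs cold | Adds | Also removes |
|---|---|---|---|
| roll | no | cylindrical, hot | cold, surface, color, holes |
| lathe | no | cylindrical, rough | color |
| grind | no | smooth | color |
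| polish | yes | polished | |
| punch | yes | a hole, rough | |
| drill | yes | a hole | |
| spray-paint | yes | any chosen color | surface |
| immersion-paint | no | any chosen color | |

A new shape, surface, or color replaces the old one. Objects start cold. For each object, the goal may ask for cylindrical shape, one surface, one color, and any holes.

**B.13 Simple-Tsp.** A move also marks its destination as visited. Initially no location other than the start is visited. The goal is to have visited all locations.

**B.14 Tireworld.** There are a boot and three tools: a pump, a wrench, and a jack. Each hub has its own nuts, flat wheel, and spare. We use the following standard form of the thirteen operators. Inflating a spare requires the pump in hand, and replaces *not-inflated* by *inflated*. The others form inverse pairs, which exchange the two sets of facts shown.

| Pair | Exchanged facts | Further preconditions |
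|---|---|---|
| open, close | boot closed ↔ boot open | |
| fetch, put away | in boot ↔ in hand | boot open |
| loosen, tighten | nuts tight on hub ↔ loose on hub | wrench in hand, hub on ground |
| jack up, jack down | hub on ground, jack in hand ↔ hub raised | |
| undo, do up | nuts loose on hub, hub fastened ↔ nuts in hand, hub unfastened | wrench in hand, hub raised |
| remove, put on | wheel on hub ↔ wheel in hand, hub free | hub raised and unfastened |

Initially the tools and spares are in the closed boot, and each hub is on the ground and fastened, with its flat wheel on and its nuts tight. The goal is to have each spare inflated and on its hub, each hub's nuts tight on it, and the tools and flat wheels in the closed boot.

**B.15 Zenotravel.** Persons board and debark aircraft like the objects in Logistics. An ordinary flight lowers an aircraft's fuel level by one, and a zoom lowers it by two. Refueling, which is possible in every city, raises a non-maximal level by one. The goal gives cities for some persons, and possibly for some aircraft.
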